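# Sharp Query Thresholds for Insertion-AUC Attribution with Monotone Submodular Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based attribution orders the $m$ regions of an image so that the model's score recovers quickly, as measured by the insertion AUC. Greedy search does this with quadratically many model evaluations. We study how much of that cost is necessary in the worst case, for regions of equal area.

For monotone submodular scores we prove a sharp threshold $\rho^*$, with $0.84\le\rho^*<0.869$. Every fixed fraction of the optimal AUC below $\rho^*$ is attainable in expectation with $O(m)$ evaluations, and every fraction above it needs $2^{\Omega(m)}$. Greedy itself guarantees less than $0.79$. Nevertheless, retaining $86.9\%$ of greedy's AUC on every input takes $\Omega(m^2)$ evaluations, even with randomization. For monotone supermodular scores, so does retaining any fixed positive fraction.

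When only $k$ regions are ordered, with $\log m\ll k\ll m$ and a monotone submodular score, the cost of retaining a fraction of greedy's AUC jumps from $O(m)$ to $\Theta(mk)$ at an explicit constant $\gamma\approx0.665$. The results are theoretical, and the optimal linear algorithm has a very large constant factor.

## 1. Introduction

Attribution explains a visual prediction by ranking the image regions that support it. A standard test of faithfulness inserts the regions in ranked order and measures the area under the resulting score curve [1]. LiMA [2] and VPS [3] obtain strong rankings by greedy search, which rescores every remaining region after each selection.

Gu et al. [4] asked whether this quadratic cost can be removed without losing faithfulness. Their PhaseWin algorithm is reported to keep over 95% of greedy's faithfulness at about a fifth of the cost. The saving is large on Grounding DINO, whose scores look submodular, and small on Florence-2, whose scores look supermodular. Their analysis aims at the classical ratio $1-1/e$, although they point out that maximizing a set function is different from maximizing its AUC. The underlying question is therefore:

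> **How much insertion AUC can linearly many evaluations guarantee, and what does a quadratic budget add?**

The answer depends on the benchmark. Against the optimal ordering, a quadratic budget adds nothing to the worst-case ratio for monotone submodular scores, and neither does any subexponential budget. Against the value that greedy reaches on the same input, the quadratic cost is necessary.

Our contributions, stated here for equal areas, are the following.

- **An optimal linear search.** For monotone submodular scores, $O_\varepsilon(m)$ evaluations attain, up to $\varepsilon$, the best ratio $\rho^*$ available to any subexponential algorithm. We characterize $\rho^*$ variationally and show $0.84\le\rho^*<0.869$. The best published ratio we know of is $1-1/e\approx0.632$.
- **A quadratic barrier.** Retaining $0.869$ of greedy's AUC needs $\Omega(m^2)$ evaluations for monotone submodular scores. For monotone supermodular scores, every fixed positive fraction does.
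- **An exact transition for short orderings.** For monotone submodular scores and $\log m\ll k\ll m$, we determine the fraction of greedy's AUC at which the cost changes from $O(m)$ to $\Theta(mk)$.

## 2. Related Work

**Attribution as an ordering problem.** The extended version of PhaseWin [5] proves AUC guarantees of $1-1/e$ type under structural assumptions. It also shows that the symmetrized score used by VPS is submodular only in degenerate cases. Here the score is always the function whose curve is measured, and greedy runs on that function.

Asadpour et al. [6] obtain $1-1/e$ for a more general sequential objective. The area *above* the curve is the min-sum cover objective, for which greedy's factor 4 is optimal [7, 8]. Rubinstein and Zhao [9] show that greedy is optimal for distributions over budgets. The hard instances for our short orderings use the multi-scale idea of [7, 9].

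**Query complexity of submodular maximization.** Decreasing thresholds [10] give $1-1/e-\varepsilon$ for a single budget with linearly many queries [11]. Peng and Rubinstein [12] prove a near-linear randomized lower bound. Jiang et al. [13] prove a deterministic $\Omega(m^{4/3})$ bound at the exact ratio $1-1/e$. Better ratios are possible when the budget is a constant fraction of the ground set [14, 15].

**Matching algorithms to hard instances.** Our exponential bound follows Vondrák's symmetry-gap method [16], and our explicit blocks adapt those of [17, 15]. Proving optimality without a closed form for the ratio is in the spirit of Raghavendra [18]. A recent result of this kind treats DR-submodular maximization under down-closed constraints by LP duality [19]. Our algorithm instead uses the potential argument of multicalibration [20], applied to an optimal ordering that it never sees.

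## 3. Method

### 3.1 The Attribution Objective

Let $V$ consist of $m$ regions with areas $a_i>0$ summing to one. A *score* is a monotone function $f:2^V\to\mathbb R_{\ge0}$, and $f(i\mid S)=f(S\cup\{i\})-f(S)$ is the gain of $i\notin S$. The score is *submodular* if gains are nonincreasing in $S$, and *supermodular* if they are nondecreasing. Following [4], an ordered list $\pi$ of $k$ regions has value

$$\mathrm{AUC}_k(\pi)=\sum_{j=1}^k a_{\pi_j}\,f(\{\pi_1,\dots,\pi_j\}).$$

Let $\mathrm{OPT}_k$ be the maximum. For equal areas, let $\mathrm{GR}_k$ be the value of greedy, which repeatedly takes a region of largest gain. Our results hold for every tie-breaking rule. We omit the subscript when $k=m$.

A query returns one exact value $f(S)$. A randomized algorithm *attains $\alpha$ of a benchmark with $Q$ queries* if it never makes more than $Q$ queries and, on every score in the class considered, its expected AUC is at least $\alpha$ times the benchmark.

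The threshold is defined through continuous instances. Call $G:[0,1]^C\to\mathbb R_{\ge0}$ *admissible* if its gradient is Lipschitz, nonnegative and antitone, meaning that $x\le x'$ implies $\nabla G(x)\ge\nabla G(x')$. A *schedule* is a continuous nondecreasing path $x(t)$ from $\mathbf 0$ to $\mathbf 1$. For a probability vector $\nu$ on $C$, the *area* of the schedule is

$$\int G(x(t))\,d\langle\nu,x(t)\rangle .$$

We call the coordinates *cells* and group them into *classes*. A point is *visible* if it is constant on each class. Let $\mathrm{Opt}$ be the supremum of the area over all schedules, and $\mathrm{Vis}$ the supremum over schedules of visible points.

**Definition 3.1.** A *template* consists of finitely many cells grouped into classes, a positive probability vector $\nu$, and an admissible $G\not\equiv0$ with the following property. At every visible point, $\partial_cG/\nu_c$ is the same for all cells $c$ of a class. Set

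$$\rho^*=\inf_{\text{templates}}\ \mathrm{Vis}/\mathrm{Opt}.$$

In a template, gains measured at visible points do not distinguish the cells of a class.

### 3.2 Forecast Search

Cut an optimal ordering into $q$ windows of equal area. The algorithm keeps, for each region, a forecast of its window, and it groups regions with similar forecasts.

If measured gains correlate with the forecast errors, a small correction moves the forecasts closer to the truth. The algorithm cannot tell which correction is right, so it tries all of them. Their number, and the number of corrections needed, do not depend on $m$. When no correlation remains, the instance is close to a template, and some schedule of the groups nearly achieves the ratio $\rho^*$.

Normalize $f(\emptyset)=0$ and $f(V)=1$. Restoring a nonnegative offset only improves a ratio, and constant scores are trivial. The parameters are an integer $q\ge2$ and a tolerance $\delta$ with $1/\delta\in\mathbb N$.

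Let $\Delta_q$ be the probability simplex on $[q]$. Fix a finite set $B\subset\Delta_q$ that has a point within $\ell_\infty$ distance $q^{-3}$ of every point of $\Delta_q$. A *state* is a family $y=(y_i)_{i\in V}$ in $\Delta_q$. It assigns to each region an $\ell_\infty$-nearest point $b(i)\in B$ and defines the groups $V_b=\{i:b(i)=b\}$. For $x\in[0,1]^B$, write $x^\uparrow=(x_{b(i)})_{i\in V}$.

For the anchor set $H$ chosen below, put $h(S)=f(S\cup H)$. Its multilinear extension $F_h(z)$ is the expected value of $h$ on a set containing each $i$ independently with probability $z_i$ [21]. We use the smoothed function

$$F(z)=\mathbb E_{U\sim\mathrm{Unif}[0,1]}\,F_h\big((1-q^{-2})z+q^{-2}U\mathbf 1\big).$$

A *test* is a triple $(b,j,x)$ with $b\in B$, $j\in[q]$ and $x\in\{0,\delta,\dots,1\}^B\cup\{\star\}$. Its weights are $g_i=\partial_iF(x^\uparrow)/(qa_i)$, or $g_i=1$ when $x=\star$. One random set and its $m$ neighbors give unbiased estimates $\hat g_i\in[0,1]$ of all the weights.

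> **Algorithm 1: Forecast Search**
>
> 1. **Anchor.** Start from $H=\emptyset$ and scan $V$ once, adding $i$ whenever $f(i\mid H)>qa_i$.
> 2. **Phases.** Start from the state with every $y_i$ uniform, and run $2q/\delta^2$ phases. In each phase, create one child for every state of the previous phase, every test $(b,j,x)$ and each sign. The child uses fresh estimates and replaces $y_i$, for $i\in V_b$, by the Euclidean projection of $y_i\pm\delta\hat g_ie_j$ onto $\Delta_q$.
> 3. **Rounding.** For every state and every monotone lattice path $x(t)$ from $\mathbf 0$ to $\mathbf 1$ in $[0,1]^B$ with step $q^{-2}$, draw independent times with distribution functions $x_{b(i)}(\cdot)$. Sort the regions by time and move $H$ to the front.
> 4. Evaluate all these orderings and return the best.

**Query count.** The numbers of states and lattice paths depend only on $q$ and $\delta$. Each state and each candidate ordering costs at most $m+1$ queries, so the total is $O_{q,\delta}(m)$.

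### 3.3 Theory Analysis

The baseline follows by applying the theorem of Nemhauser, Wolsey and Fisher [22] to each prefix.

**Proposition 3.1.** For monotone submodular scores and equal areas, $\mathrm{GR}_k\ge(1-1/e)\,\mathrm{OPT}_k$.

Our main result identifies the best possible ratio for full orderings.

**Theorem 3.1 (Linear or exponential).** Consider monotone submodular scores and $k=m$.

- (a) For every $\varepsilon>0$ there are $q$ and $\delta$ for which Algorithm 1 attains $\rho^*-\varepsilon-\max_ia_i$ of $\mathrm{OPT}$ with $O_\varepsilon(m)$ queries.
- (b) For every fixed $\alpha>\rho^*$, attaining $\alpha$ of $\mathrm{OPT}$ requires $2^{\Omega(m)}$ queries, even for equal areas.

For equal areas, the term $\max_i a_i=1/m$ can be absorbed into $\varepsilon$ by searching exhaustively when $m$ is small.

**Theorem 3.2 (Location of the threshold).**

$$0.84\ \le\ \rho^*\ \le\ \beta:=\frac{1+4e^{-1}+e^{-2}}3<0.869 .$$

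**Theorem 3.3 (The quadratic barrier).** Let the areas be equal and $k=m$. Attaining a fixed fraction $\alpha$ of $\mathrm{GR}$ requires $\Omega(m^2)$ queries in each of two cases:

- (a) monotone submodular scores and $\alpha>\beta$;
- (b) monotone supermodular scores and $\alpha>0$.

For short orderings the transition is explicit. Let $\gamma\in(0.664,0.665)$ be the unique root in $(0,1)$ of

$$(1-\gamma)\exp\!\Big(\frac{\pi-\arctan t}{t}\Big)=\sqrt\gamma,\qquad t=\sqrt{4/\gamma-1}. \tag{1}$$

**Theorem 3.4 (Short orderings).** Consider monotone submodular scores and equal areas.

- (a) For every $\varepsilon>0$ and every $k$, a deterministic algorithm attains $\gamma-\varepsilon-1/k$ of $\mathrm{OPT}_k$, and hence of $\mathrm{GR}_k$, with $O_\varepsilon(m)$ queries.
- (b) For every $\alpha>\gamma$ there is a constant $C$ such that, whenever $C\log m\le k\le m/C$, attaining $\alpha$ of $\mathrm{GR}_k$ requires at least $mk/C$ queries.

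**Remark 3.1.** Greedy makes at most $mk$ queries, so the lower bounds in Theorems 3.3 and 3.4 are tight for $\alpha\le1$. They do not contradict the measurements in [4]. They show that a subquadratic guarantee of 95% of greedy needs assumptions beyond monotone submodularity.

Full proofs are in the appendices.

## 4. Worst-Case Examples

**Greedy is below the threshold.** Let $m=2N$, let $P$ contain $N$ regions, and put

$$f(S)=1-\Big(1-\frac{|S\cap P|}N\Big)\Big(1-\frac1{N-1}\Big)^{|S\setminus P|}.$$

This score is monotone submodular, and greedy takes all of $V\setminus P$ first. Its AUC tends to $\frac12+\frac1{4e}$, while taking $P$ first gives at least $\frac34$. Greedy's worst-case ratio is therefore at most $(2+1/e)/3<0.79$.

**Greedy can be hard to imitate.** Fix an integer $r\ge2$ and a small $\delta>0$. For $u,v\in[0,1]$, put $t=(u+(r-1)v)/r$ and

$$g(u,v)=\begin{cases}1-(1-t)^r,&u-v\le\delta,\\[2pt] 1-\big(1-u+\tfrac{r-1}r\delta\big)\big(1-v-\tfrac\delta r\big)^{r-1},&u-v\ge\delta.\end{cases}$$

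The branches have the same value and gradient where they meet. Each has nonnegative first derivatives and nonpositive second derivatives, so $g$ is admissible.

Take weights $p_1>\dots>p_n>0$ and $n$ disjoint blocks of $rN$ regions. Any other region has no effect. Block $b$ contains a hidden set $P_b$ of $N$ regions, and the rest of the block consists of *decoys*. Let $u_b$ and $v_b$ be the selected fractions of $P_b$ and of its decoys, and define

$$f(S)=\frac1n\sum_{b=1}^np_b\,g(u_b,v_b). \tag{2}$$

Appendix E adds a tiny bonus along a secret ordering of the hidden sets. Greedy follows this bonus, but any algorithm needs $\Omega(rN^2)$ queries to follow it far enough to matter.

## 5. Conclusion

For monotone submodular scores and equal areas, linearly many evaluations come arbitrarily close to the best worst-case AUC ratio of any subexponential search. Closely matching greedy on every input still costs as much as greedy, up to a constant factor.

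Three questions remain open. We have no closed form for $\rho^*$. For full orderings, we have not determined the cost of retaining a fraction of greedy's AUC between $\rho^*$ and $\beta$. Finally, our choice of $\delta$ comes from a compactness argument, and a practical algorithm at the optimal ratio is not known.

## A. Schedules and Slopes

**Lattice paths.** Given a schedule $x$, form a lattice path by raising coordinate $c$ by $1/n$ whenever $x_c$ first reaches a new multiple of $1/n$. At equal mass, this path dominates $x-\mathbf 1/n$. It therefore loses at most $\sup\|\nabla G\|_1/n$ in area.

**Rounding.** Let $z(t)$ be a schedule on $V$. Sort the regions by independent times with distribution functions $z_i$. For any score $h$, the expected AUC is

$$\sum_ia_i\int F_h(z(t)\vee e_i)\,dz_i(t)\ \ge\ \int F_h(z(t))\,d\langle a,z(t)\rangle. \tag{3}$$

For submodular $h$, the function $t\mapsto F_h(t\mathbf 1)$ is concave. Taking $z(t)=t\mathbf 1$ shows that the optimal AUC of $h$ is at least $h(V)/2$.

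**Slope distributions.** For a bounded random variable $w\ge0$ and $\theta>0$, write

$$T(\theta)=\Pr[w>\theta],\qquad E^+(\theta)=\mathbb E(w-\theta)_+,\qquad E^-(\theta)=\mathbb E(\theta-w)_+,$$

$$Z(\theta)=\mathbb E\ln_+\frac w\theta=\int_\theta^\infty\frac{T(s)}s\,ds .$$

Unmarked integrals below are over $\theta\in(0,\infty)$. Consider curves on $[0,1]$ that start at zero and whose slope is distributed as $w$. The largest area comes from sorting the slopes in decreasing order, and it equals

$$J(w)=\int\big(T-T^2/2\big)=\tfrac12\,\mathbb E\max(w,w'),$$

where $w'$ is an independent copy of $w$.

If $K$ is $C^1$ and Lipschitz with $K(0)=0$, then

$$\int\big[K(Z)-T\,K'(Z)\big]=0. \tag{4}$$

Indeed, the integrand is the derivative of $\theta K(Z(\theta))$, which vanishes at both ends. In particular, $\int Z=\int T=\mathbb Ew$.

## B. Proof of Theorem 3.1(a)

**Anchor and smoothing.** Since $f(V)=1$, the set $H$ has area at most $1/q$. Also $f\le h\le1$ and $0\le h(i\mid S)\le qa_i$. Moving $H$ to the front of an ordering gives an AUC for $f$ that is at least the original AUC for $h$ minus $1/q$.

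The function $F$ is admissible, takes values in $[0,1]$, and satisfies

$$|F-F_h|\le1/q,\qquad \partial_iF\le qa_i,\qquad \sum_l|\partial_l\partial_iF|\le q^3a_i. \tag{5}$$

For the last bound, all second derivatives are nonpositive, so the sum is minus the derivative of $\partial_iF$ in direction $\mathbf 1$. Integrating over $U$ bounds it by $q^2$ times a difference of two values of $\partial_iF_h$.

**Approximate templates.** Use the cells $B\times[q]$, with one class for each $b\in B$. Call $(\nu,G)$ a *$\delta$-model* if the following hold:

- $\nu$ is a probability vector and $G\le1$ is admissible;
- each $\partial_cG$ is at most $q\nu_c$ and is $q^3$-Lipschitz in $\ell_\infty$;
- for all $b$, $j$ and all visible points $x$ on the $\delta$-grid,

$$\Big|\nu_{b,j}-b_j\sum_l\nu_{b,l}\Big|\le\delta,\qquad \Big|\partial_{b,j}G(x)-b_j\sum_l\partial_{b,l}G(x)\Big|\le q\delta. \tag{6}$$

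**Lemma B.1.** For every $q$ there is a $\delta$ such that every $\delta$-model has $\mathrm{Vis}\ge\rho^*\,\mathrm{Opt}-1/q$.

*Proof.* Otherwise take counterexamples with $\delta\to0$. The dimension is fixed, so by Arzelà–Ascoli a subsequence converges, with $G$ converging in $C^1$. The area of any schedule changes by at most $\|G-G'\|_\infty+\|\nu-\nu'\|_1$ between two models. Hence the limit has $\mathrm{Vis}\le\rho^*\,\mathrm{Opt}-1/q$, and in particular $G\not\equiv0$.

In the limit, both differences in (6) vanish at every visible point. The function $G$ does not depend on cells of mass zero. Deleting those cells gives a template, which contradicts the definition of $\rho^*$. ∎

Fix this $\delta$.

**A calibrated state.** Lay out an optimal ordering for $f$ on $[0,1]$, giving region $i$ an interval of length $a_i$. Let $o_{ij}$ be the fraction of that interval lying in $[(j-1)/q,j/q]$. Put

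$$\bar o_i=(1-q^{-2})o_i+q^{-3}\mathbf 1\in\Delta_q.$$

Call a state *calibrated* if every test $(b,j,x)$ satisfies

$$\Big|\sum_{i\in V_b}a_ig_i(\bar o_{ij}-y_{ij})\Big|\le\delta. \tag{7}$$

**Lemma B.2.** With probability at least $1-1/q$, Algorithm 1 creates a calibrated state.

*Proof.* Let $\Phi(y)=\sum_ia_i\|y_i-\bar o_i\|_2^2\in[0,2]$. From an uncalibrated state, move to the child given by a violated test and the sign of its sum in (7). This choice does not depend on the child's fresh samples. Projection does not increase the distance to $\bar o_i$, so the expected change in $\Phi$ is at most $-2\delta^2+\delta^2=-\delta^2$.

Stop on reaching a calibrated state or the last phase. The expected number of moves is at most $2/\delta^2$. By Markov's inequality, all $2q/\delta^2$ moves occur with probability at most $1/q$. ∎

**The model of a calibrated state.** Put $\tilde o_i=\bar o_i+b(i)-y_i$. By the choice of $B$, this vector lies in $\Delta_q$, and $\|\tilde o_i-o_i\|_1\le3q^{-2}$. Define

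$$\nu_{b,j}=\sum_{i\in V_b}a_i\tilde o_{ij},\qquad G(x)=F\Big(\Big(\sum_j\tilde o_{ij}\,x_{b(i),j}\Big)_{i\in V}\Big).$$

By (5), $G$ has the required derivative bounds. At a visible point we have $G(x)=F(x^\uparrow)$ and

$$\partial_{b,j}G(x)-b_j\sum_l\partial_{b,l}G(x)=\sum_{i\in V_b}(\bar o_{ij}-y_{ij})\,\partial_iF(x^\uparrow).$$

The same identity holds for the masses, with $a_i$ in place of $\partial_iF$. Thus (7) implies (6), and $(\nu,G)$ is a $\delta$-model. The error from rounding $y_i$ to $b(i)$ has been absorbed into $\tilde o_i$, which is why $\delta$ can be chosen after $B$.

Let $c$ be the piecewise linear insertion curve of $h$ along the optimal ordering for $f$. Consider the schedule that raises windows $1,\dots,q$ in turn. By (5), its value after $j$ windows is at least $c(j/q)-4/q$. The window masses differ from $1/q$ by at most $3q^{-2}$ in total. Therefore

$$\mathrm{Opt}\ \ge\ \int_0^1c-O(1/q)\ \ge\ \mathrm{OPT}-\tfrac12\max_ia_i-O(1/q).$$

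By Lemma B.1 and Appendix A, one of the lattice paths in step 3 has area at least $\rho^*\,\mathrm{Opt}-2/q$. By (3), (5) and the anchor bound, its ordering loses at most another $2/q$ in expectation. Including the failure probability of Lemma B.2, the output has expected AUC at least

$$\rho^*\,\mathrm{OPT}-\tfrac12\max_ia_i-O(1/q).$$

Since $\mathrm{OPT}\ge1/2$, a large enough $q$ proves the claim. ∎

## C. Hiding Lemma and Proof of Theorem 3.1(b)

Take disjoint known classes of regions. Split them independently and uniformly at random into cells of prescribed sizes. Suppose there are $n$ cells in total, each of size at least $N$.

Fix $0<\delta<1/2$. A set is *balanced* if the fraction it contains of each cell is within $\delta$ of the fraction it contains of that cell's class. Suppose that on balanced sets $f$ agrees with a function $\bar f$ that does not depend on the split.

Let $P$ be a cell of size $N$ in a class of size $M\ge2N$. A *trail* $\sigma$ lists $P$ in uniformly random order, possibly followed by regions outside that class. Let $I_\sigma(S)$ indicate that $S$ is a nonempty prefix of $\sigma$.

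**Lemma C.1.** Put $\epsilon_Q=2n(Q+m)e^{-\delta^2N/2}$.

- (a) If an algorithm makes at most $Q$ queries to $f$, all prefixes of its output are balanced, except with probability at most $\epsilon_Q$.
- (b) Let $\ell=\lfloor\delta N/4\rfloor\ge1$ and $Q\le Q_0:=\ell M/(4e)$. For any fixed $\tau$, the same holds for the oracle $f+\tau I_\sigma$, except with probability at most $\epsilon_Q+2^{-\ell}$.

*Proof.* Fix the algorithm's random bits, and assume it never repeats a query.

For (a), run it on $\bar f$. Its queries and output prefixes are then independent of the split. By Hoeffding's inequality for sampling without replacement, they are all balanced except with probability at most $\epsilon_Q$. When they are, the run on $f$ is identical.

For (b), run it on the *ideal oracle*, which is $\bar f$ plus $\tau$ on the nonempty trail prefixes shorter than $\ell$. This run depends only on the first $\ell-1$ trail entries. Conditioning on them shifts each expected cell fraction by at most $2\ell/N\le\delta/2$. So all queries and output prefixes are again balanced, except with probability at most $\epsilon_Q$.

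Trail prefixes longer than $N$ are unbalanced. It remains to bound the probability that the ideal run queries a prefix of length in $[\ell,N]$.

Call a query a *hit* if it is a nonempty trail prefix of length at most $N$. Up to and including the first hit of length $l\ge\ell$, there are $h\le\ell$ hits. Their positions among the queries determine all earlier answers, and hence determine the $h$ sets.

Fixed nested sets with positive size increments $d_1,\dots,d_h$ summing to $l$ are all trail prefixes with probability at most

$$\frac{\prod_jd_j!}{(M/2)^l}\le\frac{(l-h+1)!}{(M/2)^l}\le\frac{(\ell-h+1)!}{(M/2)^\ell}\le\frac{\ell^{\,\ell-h}}{(M/2)^\ell}.$$

The middle step uses $l\le N\le M/2$. Since $\ell\le Q_0/\ell$, summing over the positions of the hits gives at most

$$\Big(\frac2M\Big)^\ell\sum_{h\le\ell}\frac{Q_0^h}{h!}\,\ell^{\,\ell-h}\le\Big(\frac{2Q_0}{M\ell}\Big)^\ell\sum_h\frac{\ell^h}{h!}\le2^{-\ell}.$$

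Outside the two bad events, the real and ideal runs agree. ∎

**Proof of Theorem 3.1(b).** Take a template with $\mathrm{Vis}<\alpha\,\mathrm{Opt}$. Constants below may depend on it. We first flatten $G$ near the visible points, using the logarithmic cutoff of [16].

Let $\Pi$ replace each coordinate by the $\nu$-weighted mean of its class. Its matrix is nonnegative, so $G\circ\Pi$ is admissible. By Definition 3.1, $R=G\circ\Pi-G$ and $\nabla R$ vanish at visible points. With $d=\|x-\Pi x\|_2$, it follows that $R=O(d^2)$ and $\nabla R=O(d)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\eta>0$, put $\phi=\chi(\eta\ln(1/d))$, with $\phi=1$ at $d=0$. Then $\nabla\phi=O(\eta/d)$ and $\nabla^2\phi=O(\eta/d^2)$. For $j=1,2$, almost everywhere,

$$\nabla^j(G+\phi R)=(1-\phi)\nabla^jG+\phi\,\nabla^j(G\circ\Pi)+O(\eta).$$

With $s=\langle\nu,x\rangle$ and a large constant $A$, the function

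$$\hat G=G+\phi R+A\eta\,(3s-s^2)$$

is therefore admissible. It is within $O(\eta)$ of $G$, and it depends only on $\Pi x$ when $d\le e^{-2/\eta}$.

Give cell $c$ a set $V_c$ of $\lfloor\nu_cm\rfloor$ regions, splitting each class at random. The $O(1)$ leftover regions have no effect. Put $x_c(S)=|S\cap V_c|/(\nu_cm)$ and $f(S)=\hat G(x(S))$. This score is monotone submodular, and $\Pi x(S)$ does not depend on the split.

For small $\delta$ and large $m$, Lemma C.1(a) applies with $\bar f(S)=\hat G(\Pi x(S))$. If the algorithm makes at most $2^{\kappa m}$ queries, for a small constant $\kappa>0$, its output prefixes are balanced with probability $1-o(1)$. Their images under $\Pi$ lie on a visible schedule. The expected AUC is thus at most $\mathrm{Vis}+O(\eta)+o(1)$.

Conversely, take any schedule. Place the $l$-th region of $V_c$ at the first time when $x_c=l/(\nu_cm)$. The resulting ordering follows the schedule within $O(1/m)$. Hence $\mathrm{OPT}\ge\mathrm{Opt}-O(\eta)-o(1)$ for every split. For small $\eta$, some split makes the ratio less than $\alpha$. ∎

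## D. Proof of Theorem 3.2

The upper bound follows from Theorems 3.1(a) and 3.3(a), since $\mathrm{OPT}\ge\mathrm{GR}$. For the lower bound, fix a template. Subtracting $G(\mathbf 0)$ cannot increase its ratio, so assume $G(\mathbf 0)=0$.

**Step 1: a linear minorant.** Approximate a near-optimal schedule by a lattice path with step $1/n$. Split each cell into $n$ equal subcells, applying $G$ to their mean. The result is a template with the same $\mathrm{Vis}$, in which the path raises whole cells one at a time.

Let $\nu_cw_c$ be the increase in $G$ when the path raises cell $c$. Raising the coordinates of any point $z$ in the same order and using the antitone gradient gives

$$G(z)\ge\sum_c\nu_cw_cz_c. \tag{8}$$

View $w$ as a random variable under $\nu$. The path has area at most $J(w)+O(1/n)$. Reset one $w_c$ in each class to zero. This preserves (8) and changes $J(w)$ by $O(1/n)$. It now suffices to show $\mathrm{Vis}\ge0.84\,J(w)$.

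**Step 2: a visible schedule.** Let $\mu_b$ be the mass of class $b$, and let a subscript $b$ denote conditioning on that class. Define

$$X_b(\theta)=1-\exp\Big(-\int_\theta^\infty\frac{T_b}{E_b^-}\Big).$$

If $w$ is not identically zero on the class, then $X_b$ decreases continuously and strictly from $1$ to $0$ on $(0,\max_{c\in b}w_c)$. In that case put $g_b(x)=\int_0^xX_b^{-1}$. Otherwise $X_b=0$, and we put $g_b=0$.

We have $E_b^-X_b'=-T_b(1-X_b)$. Differentiating both sides verifies

$$\int_\theta^\infty X_b=E_b^+(\theta)-E_b^-(\theta)X_b(\theta). \tag{9}$$

Also $g_b(X_b(\theta))=\theta X_b(\theta)+\int_\theta^\infty X_b$ and $\theta-E_b^-=\mathbb E_bw-E_b^+$. Together with (9), these give

$$g_b(x)=x\,\mathbb E_bw+(1-x)\,E_b^+(g_b'(x)). \tag{10}$$

We claim that $G(x)\ge\sum_b\mu_bg_b(x_b)$ at every visible point. Let $x$ minimize the difference of the two sides, and put $\theta_b=g_b'(x_b)$.

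If $x_b>0$, minimality and the template property give $\partial_cG(x)/\nu_c\le\theta_b$ for every cell $c$ of class $b$. If $x_b=0$, no cell of the class has $w_c>\theta_b$. Obtain $z$ from $x$ by raising to one every cell with $w_c>\theta_b$. By the antitone gradient, (8) and (10),

$$G(x)\ge G(z)-\langle\nabla G(x),z-x\rangle\ge\sum_b\mu_b\big[x_b\mathbb E_bw+(1-x_b)E_b^+(\theta_b)\big]=\sum_b\mu_bg_b(x_b).$$

This proves the claim.

Follow $x_b=X_b(\theta)$ as $\theta$ decreases to zero, and then raise the remaining classes. At mass $t(\theta)=\sum_b\mu_bX_b(\theta)$, the value is at least $\theta t(\theta)+\int_\theta^\infty t$. This is the concave curve whose slope has tail function $t$. Hence

$$\mathrm{Vis}\ge\int(t-t^2/2),\qquad\text{and by (9),}\qquad\int t=\int T. \tag{11}$$

**Step 3: removing the classes.** Put $\lambda(y)=y+(1-y)\ln(1-y)$. Since $E_b^-(\theta)/\theta$ is nondecreasing, we have $-\ln(1-X_b)\le\theta Z_b/E_b^-$. The tangent inequality $1-e^{-\zeta}\le\lambda(t)+(1-t)\zeta$ and (9) give

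$$\int_0^\theta(t-T)=\sum_b\mu_bE_b^-X_b\le\lambda(t)\,E^-+(1-t)\,\theta Z .$$

Integrate this against the positive measure $-dt(\theta)$, and then integrate by parts. With $y=2t-t^2$, we use

$$(E^-)'=1-T,\qquad(\theta Z)'=Z-T,\qquad\int_0^t\lambda=\frac{t^2}2-\frac{\lambda(y)}4 .$$

The boundary terms vanish, and we obtain

$$\int t(t-T)\le\int\Big[\Big(\frac{t^2}2-\frac{\lambda(y)}4\Big)(1-T)+\frac y2\,(Z-T)\Big].$$

This simplifies to $2\int t^2\le\int[2yZ-(1-T)\lambda(y)]$. Combining it with (11) and $\int Z=\int T$ gives

$$4\big(\mathrm{Vis}-0.84J(w)\big)\ge\int\big[2(1-y)Z+(1-T)\lambda(y)-1.36\,T+1.68\,T^2\big]. \tag{12}$$

**Step 4: a certificate.** Let $p(s)$ interpolate the table below linearly, with $p=0$ for $s\ge9$. Let $\kappa(s)=\frac12\int_0^sp$.

Apply (4) with $K(Z)=\kappa(s)/6.72$, where $s=13.44\,Z$, so that $K'(Z)=p(s)$. Subtract this zero integral from (12) and minimize the integrand over real $T$. The minimum is $\Psi(s,y)/6.72$, where

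$$\Psi(s,y)=s(1-y)+\lambda(y)\big(4+2p-\lambda(y)\big)-\kappa-(1.36-p)^2 .$$

It remains to prove $\Psi\ge0$ for $s\ge0$ and $0\le y<1$.

Write $y=1-e^{-\xi}$, so that $\lambda=1-(1+\xi)e^{-\xi}$. Then

$$\Psi_y=\xi(4+2p-2\lambda)-s,\qquad \Psi_{yy}=e^\xi(4+2p-2\lambda)-2\xi^2\ge2+2(e^\xi-\xi^2)\ge4 .$$

So $\inf_y\Psi\ge\Psi-\Psi_y^2/8$, with the right side evaluated at any single $\xi$. The last column gives a lower bound for this quantity at the listed $\xi$.

| $s$ | $p$ | $\kappa$ | $\xi$ | lower bound |
|---|---|---|---|---|
| 0 | 1.36 | 0 | 0 | 0 |
| 0.08 | 1.2 | 0.0512 | 0 | 0.002 |
| 0.33 | 1 | 0.1887 | 0.055 | 0.002 |
| 0.73 | 0.8 | 0.3687 | 0.13 | 0.002 |
| 1.3 | 0.6 | 0.5682 | 0.25 | 0.003 |
| 2.1 | 0.4 | 0.7682 | 0.45 | 0.005 |
| 2.96 | 0.25 | 0.90795 | 0.71 | 0.006 |
| 4.14 | 0.12 | 1.0171 | 1.15 | 0.007 |
| 5.6 | 0.04 | 1.0755 | 1.9 | 0.009 |
| 9 | 0 | 1.1095 | 4.2 | 0.013 |

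Between consecutive rows, let $s$ increase by $\Delta s$ and $p$ decrease by $\Delta p$. For fixed $y$, $\Psi$ is quadratic in $s$ there, with $\Psi_{ss}=-p'/2-2(p')^2$. It therefore lies below its chord by at most $\Delta p\,(\Delta s-4\Delta p)_+/16$.

This quantity is zero on the first five intervals. On the last four it is at most $0.0025$, $0.0054$, $0.0057$ and $0.0081$, each smaller than both endpoint bounds. For $s\ge9$, $\Psi$ is increasing in $s$. Thus $\Psi\ge0$. ∎

## E. Proofs of Theorems 3.3(a) and 3.4

### E.1 The Trail Instance

Use the score (2) with uniformly random hidden sets. Choose $\delta<1/2$ so that $(1-\delta)p_b>p_{b+1}$ for $b<n$ and $(1-\delta)p_n>\delta p_1$. Let $\sigma$ list $P_1,\dots,P_n$ in turn, each in random order.

While $\sigma$ runs through $P_b$, the gains, in units of $1/(nN)$, are as follows.

- The next trail region gains at least $(1-\delta)p_b$.
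- A region of a later block gains at most $p_{b+1}$.
- A decoy of an earlier block gains at most $\delta p_1$.
- A decoy of block $b$ gains no more than the next trail region, because $g$ is nondecreasing in $u-v$ at fixed $t$.

So the next trail region always has largest gain. Define

$$f^\sigma(S)=f(S)+m^{-3}\big(|S|(2m-|S|)+I_\sigma(S)\big).$$

The quadratic term has gains at least $1$ and second differences $-2$. The indicator has gains at least $-1$ and second differences at most $2$. Hence $f^\sigma$ is monotone submodular. It differs from $f$ by $O(1/m)$, and greedy is forced to follow $\sigma$.

On sets that are balanced with tolerance $\delta/2$, the score $f$ equals

$$\bar f(S)=\frac1n\sum_bp_b\big(1-(1-t_b)^r\big),$$

where $t_b$ is the selected fraction of block $b$. Apply Lemma C.1(b) with $M=rN$, including the quadratic term in both $f$ and $\bar f$. Suppose $N$ is at least a large multiple of $\log m$ and the algorithm makes at most $c\,rN^2$ queries, for a small $c=c(\delta)>0$. Then its expected AUC is, up to a negligible error, at most the optimal AUC of $\bar f$.

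Below, $p$ denotes a uniformly random weight among $p_1,\dots,p_n$.

### E.2 Full Orderings

Take $r=2$ and $N=\lfloor m/(2n)\rfloor$, and let $m\to\infty$. Every ordering for $\bar f$ has limiting slope distribution $2pU$, where $U$ is uniform on $[0,1]$ and independent of $p$. Greedy has AUC at least $(1-\delta)J(2p\zeta)-o(1)$, where $\zeta$ is an independent fair bit.

Let $p_+\ge p_-$ be the larger and smaller of two independent copies of $p$. The formula for $J$ gives

$$J(2pU)=\mathbb E\Big[\frac{p_+}2+\frac{p_-^2}{6p_+}\Big],\qquad J(2p\zeta)=\mathbb E\Big[\frac{p_+}2+\frac{p_-}4\Big].$$

Choose $p_b=e^{-b/n}$. As $n\to\infty$,

$$\mathbb Ep_+\to\frac2e,\qquad \mathbb Ep_-\to2-\frac4e,\qquad \mathbb E\frac{p_-^2}{p_+}\to\Big(1-\frac1e\Big)^2 .$$

Thus $J(2p\zeta)\to1/2$ and $J(2pU)\to\beta/2$. Given $\alpha>\beta$, fix a large $n$ and then a small $\delta$. Since $rN^2=\Theta(m^2)$, averaging over the instances proves Theorem 3.3(a). ∎

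### E.3 Short Orderings

**Lemma E.1.** Every bounded $w\ge0$ satisfies $\int T(1-Z)_+\ge\gamma J(w)$. Equality holds for a continuous distribution on a compact subinterval of $(0,\infty)$.

*Proof.* The difference of the two sides of (1) changes sign on $(0.664,0.665)$. Let $\gamma\in(0,1)$ be any root, and solve

$$\ddot z=\dot z-1+\frac{1-z}\gamma,\qquad z(0)=\dot z(0)=0 .$$

With $\omega=\sqrt{1/\gamma-1/4}$, the solution has

$$\dot z(s)=\frac{1-\gamma}{\gamma\omega}\,e^{s/2}\sin\omega s .$$

This increases until $s^*=(\pi-\arctan2\omega)/\omega$. There it equals $(1-\gamma)e^{s^*/2}/\sqrt\gamma$, which is $1$ by (1). Since $\ddot z(s^*)=0$, we also have $z(s^*)=1$.

Define $W(z(s))=\dot z(s)$ for $0\le s\le s^*$, and $W=1$ on $[1,\infty)$. Then $K=\gamma W^2/2$ satisfies $K'(z)=\gamma W(z)-\gamma+(1-z)_+$. Adding (4) gives

$$\int T(1-Z)_+-\gamma J(w)=\frac\gamma2\int\big(T-W(Z)\big)^2\ge0 .$$

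Equality holds for the distribution on $[e^{-s^*},1]$ with $T(\theta)=\dot z(\ln(1/\theta))$. Every root of (1) therefore equals the same minimum ratio, so the root is unique. ∎

In the next two proofs we multiply the AUC by $m/k$, so that the $k$ steps take unit time.

**Proof of Theorem 3.4(a).** Assume $f(\emptyset)=0$ and $f^*:=\max_{|S|\le k}f(S)>0$. By [11, Proposition 3.6], a deterministic algorithm finds $\Gamma$ with $\Gamma\le f^*\le8\Gamma$ using $O(m)$ queries.

Use decreasing thresholds as in [10]. Start at $\theta_0=8\Gamma/\varepsilon$. In each pass, accept every region with $k\,f(i\mid S)\ge\theta_0$, and then multiply $\theta_0$ by $1-\varepsilon$. Stop at $k$ regions or after a pass with $\theta_0\le\varepsilon\Gamma$, and fill any remaining positions arbitrarily. This takes $O_\varepsilon(m)$ queries.

Let $w$ be $k$ times the gain at a uniformly random position of an optimal list. Then $\mathbb Ew\le f^*$ and

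$$f^*/2\le\mathrm{OPT}_k\le J(w)+f^*/(2k).$$

Suppose all gains at $S$ are at most $\theta/k$. Comparing $S$ with the set of optimal regions having $w>\theta$, submodularity gives $f(S)\ge E^+(\theta)$.

The first pass takes time at most $\varepsilon$. In a later pass, all gains are at most $\theta_0/((1-\varepsilon)k)$. So whenever the interpolated curve crosses a level $E^+(\theta)>0$ after the first pass, its slope is at least $\theta_0\ge(1-\varepsilon)\theta$.

Since $(E^+)'=-T$, each level $E^+(\theta)$ with $\theta\ge\varepsilon\Gamma$ is reached by time $\varepsilon+Z(\theta)/(1-\varepsilon)$, provided that time is at most one. Integrating over levels,

$$\mathrm{AUC}_k\ge\int_{\varepsilon\Gamma}^\infty T\Big(1-\varepsilon-\frac Z{1-\varepsilon}\Big)_+\ge\int T(1-Z)_+-O(\varepsilon f^*).$$

Lemma E.1 gives the ratio $\gamma-1/k-O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

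**Proof of Theorem 3.4(b).** Let the weights be $n$ distinct quantiles of the extremal distribution in Lemma E.1. From now on, $T$, $Z$ and $E^+$ refer to $p$. For large $n$, we have $\int T(1-Z)_+<\alpha J(p)$.

Use the trail instance with $N=\lfloor k/n\rfloor$ and $r=\lfloor m/(nN)\rfloor$. Greedy has AUC at least $(1-\delta)J(p)-O(n/k)$.

Put $z_b=rt_b$. For every $\theta>0$,

$$1-(1-t_b)^r\le1-e^{-z_b}+\frac1r,\qquad p_b(1-e^{-z_b})\le(p_b-\theta)_++\theta\Big(z_b-\ln_+\frac{p_b}\theta\Big).$$

Hence $\bar f(S)\le E^+(\theta)+1/r$ whenever $|S|\le nNZ(\theta)$. Every list of $k$ regions therefore has $\bar f$-AUC at most

$$\int T(1-Z)_++O(1/r+n/k).$$

Fix a small $\delta$ and then a large $C$. For $C\log m\le k\le m/C$, these error terms and the failure probability in Lemma C.1(b) are as small as needed. Since $rN^2=\Theta(mk)$, averaging over the instances proves the bound. ∎

## F. Supermodular Scores

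**Proof of Theorem 3.3(b).** The base function adapts the hidden-set functions of [23]. Split $2N$ regions, with $N=\lfloor m/2\rfloor$, into a random half $P$ and $N$ decoys. Any leftover region has no effect. Let $u$ and $v$ be the selected fractions of the two halves. For a constant $K\ge2$, put

$$f(S)=\Big(\max\big\{1-K(1-v),\ \tfrac14\big\}-K(1-u)\Big)_+ .$$

The inner expression is monotone supermodular. A nondecreasing convex function preserves both properties, so $f$ is a supermodular score.

Suppose $|u-v|\le1/(2K)$. If $\frac14-K(1-u)>0$, then $1-K(1-v)>\frac14$. So on such sets,

$$f(S)=\bar f(S):=\big(1-K(2-u-v)\big)_+ .$$

The function $\bar f$ does not depend on the split, and every ordering has $\bar f$-AUC equal to $1/(4K)+o(1)$.

Let $\sigma$ order $P$ at random, and use the score

$$f(S)+m^{-3}\big(|S|^2+I_\sigma(S)\big).$$

It is monotone supermodular, because $|S|^2$ has gains at least $1$ and second differences $2$. While $v=0$, every decoy has zero gain under $f$, for large $m$. Greedy therefore follows $\sigma$ and reaches value at least $1/4$ after $N$ steps, so $\mathrm{GR}\ge1/8$.

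By Lemma C.1(b) with tolerance $1/(4K)$, there is a constant $c(K)>0$ such that any algorithm with at most $c(K)\,m^2$ queries has expected AUC at most $1/(4K)+o(1)$ on this distribution. Choosing $K>2/\alpha$ completes the proof. ∎
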